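# ON A COST-FREE OPTIMUM PROPERTY OF (s, S) POLICIES IN INVENTORY THEORY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An (s, S) policy raises the stock to S whenever it falls below s. The theorems that justify this practice start from a carrying cost, a shortage penalty and an ordering cost, and conclude that *some* pair (s, S) is optimal. The last two costs are seldom known, and the pair in use has often been fixed in another way. We ask what can be said for a pair chosen *arbitrarily*.

An (s, S) policy will be said to have the *optimum property* if every policy that orders no more often, and suffers no more shortage, has at least as large a carrying cost for all convex nondecreasing carrying-cost functions at once. No cost parameter enters this statement. It is the inventory analogue of the theorem of Wald and Wolfowitz [21] on the sequential probability ratio test.

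Dvoretzky, Kiefer and Wolfowitz [9] showed, for one period and a lump-sum penalty, that every choice of costs leads to an (s, S) policy exactly when the distribution function F of demand is concave. We prove that, when their model is repeated indefinitely, *every policy with 0 < s ≤ S and F(s) < 1 has the optimum property if and only if F is concave* (Theorem 3).

Behind this lies a condition on the renewal function U of demand. For the shortage measures of Section 2, log-concavity of U gives the property to every (s, S) policy that runs a risk of shortage at s. When U is continuous, there is no lead time, and shortage means backlog, this condition is also necessary (Theorem 2). For log-concave demand densities positive on (0, ∞), with stock counted at the end of the period, the property holds whenever s ≥ 0 and S − s is large enough (Theorem 4). Under a concavity condition on the positive jumps of demand we also treat lead times, continuous review, discounting and returns.

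For given costs, the existence of an optimal (s, S) policy in the dynamic model of [2] is due to Scarf [18], Iglehart [13] and Veinott [20]. Lump-sum penalties are studied in [1], [6] and [15]. The closest earlier work is that of Sahin [16], who proved that for linear costs and a concave renewal function the first-order conditions identify the best pair. In that case the comparison of mean stocks is within reach of his theorem. As we recall, log-concavity of U also appears as a sufficient condition for unimodality in his book [17]. To our knowledge, the simultaneous comparison, its necessary conditions and its equivalence with the concavity of F are new. The idea of manufacturing costs for which a given rule is optimal comes from [21].

## 2. STATEMENT OF THE PROBLEMS

Time runs through 0, 1, 2, … (periodic review) or through [0, ∞) (continuous review). In the first case integrals over time are sums. The cumulative demand $X_t$, with $X_0=0$, is a random walk whose step D has distribution function F, or else a Lévy process. We assume $E|X_1|<\infty$ and $\mu=EX_1>0$. Except in Lemma 5 and Section 7, X is nondecreasing.

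A policy π orders amounts $\xi_n>0$ at stopping times $\tau_1\le\tau_2\le\cdots\to\infty$. It may use the whole past and independent randomization. From an initial stock x it produces the *position*

$$Y_t=x+\sum_{\tau_n\le t}\xi_n-X_t .$$

Let $N_T$ be the number of orders before time T. For $g\ge0$ put

$$\nu(\pi)=\limsup_{T\to\infty}\frac{EN_T}{T},\qquad \pi[g]=\limsup_{T\to\infty}\frac1T\,E\int_{[0,T)}g(Y_t)\,dt. \tag{2.1}$$

Let $T_z=\inf\{t:X_t>z\}$ and $U(z)=ET_z$. Then U vanishes on (−∞, 0), is positive and finite on (0, ∞), and is unbounded. For nondecreasing X we have $U(z)=\int P\{X_t\le z\}\,dt$, the renewal function.

We write $\pi^*$ for an (s, S) policy and put Δ = S − s. The value Δ = 0 is allowed when U(0) > 0. By the renewal-reward theorem, the upper limits (2.1) for $\pi^*$ are limits when g is locally bounded, and

$$\nu(\pi^*)=\frac1{U(\Delta)},\qquad \pi^*[g]=\frac1{U(\Delta)}\int_{[0,\Delta]}g(S-z)\,U(dz). \tag{2.2}$$

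A position y results in a net stock y − W, where W is an integrable random variable with distribution function Φ. With backlogging and lead time L, W is distributed as $X_L$, or as $X_{L+1}$ if stock is counted at the end of a period. A *carrying function* is

$$h(y)=E\,\eta\big((y-W)^+\big),$$

where η is convex and nondecreasing and η(0) = 0. Every carrying function is an integral, against a positive measure, of the functions

$$h_a(y)=E(y-W-a)^+\qquad(a\ge0).$$

Shortage is measured by $b(y)=E\,\ell(y-W)$, where ℓ is nonincreasing and right-continuous and ℓ(∞) = 0. In Sections 3 and 4 we assume one of the following.

**Condition (I).** *ℓ is convex with bounded slope.*

**Condition (II).** *ℓ is constant on (−∞, 0) and convex on [0, ∞), and Φ is log-concave.*

Condition (I) covers the backlog $\ell(x)=x^-$. The form of ℓ in (II) covers the indicator of x < 0, the unfilled demand $E(D-x^+)^+$ and, for concave F, the stockout probability $1-F(x^+)$.

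For a nondecreasing right-continuous $H\ge0$, log-concavity means that log H is concave where H > 0. Equivalently, $H(z-\delta)/H(z)$ is nondecreasing in z for each δ > 0. Equivalently again, $H(z)^2\ge H(z-\delta)H(z+\delta)$. The last form shows that the property survives weak limits.

**Definition.** *$\pi^*$ has the optimum property if every policy π with*

$$\nu(\pi)\le\nu(\pi^*),\qquad \pi[b]\le\pi^*[b] \tag{2.3}$$

*satisfies $\pi[h]\ge\pi^*[h]$ for every carrying function h.*

We consider five problems.

(a) When has a given (s, S) policy the optimum property?

(b) For which demands have all (s, S) policies the property, when shortage means backlog?

(c) For which F have they the property in the model of [9]?

(d) What remains true for bell-shaped demand densities?

(e) What remains true with discounting, and with returns?

Sections 3–7 take these in turn. Section 8 gives a geometric reading, and Section 9 treats integral demand.

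## 3. PROBLEM (a) AND PRELIMINARY CONSIDERATIONS

Call a right-continuous function G *J-shaped*, with turning point $m\in[-\infty,\infty)$, if it is nonincreasing for $y\le m$ and is convex and strictly increasing for $y\ge m$. The first lemma is close to Rosling's quasi-convexity results [15].

**LEMMA 1.** *For all $a,A\ge0$ the function $G=h_a+Ab$ is J-shaped.*

PROOF. Note that G(y) → ∞ as y → ∞. Under (I), G is convex and the assertion follows.

Under (II), the function $\chi(x)=(x-a)^++A\ell(x)$ is constant for x < 0, has a jump $-j\le0$ at 0, and is convex on [0, ∞). Thus G is constant where Φ = 0, and it can jump only downward at the left end of the support of W. To the right of that point G is locally absolutely continuous, and almost everywhere

$$\frac{G'(y)}{\Phi(y)}=-j\,\frac{\Phi'(y)}{\Phi(y)}+E[\chi'(y-W)\mid W\le y]. \tag{3.1}$$

The first term is nondecreasing. So is the second, because χ′ is nondecreasing on (0, ∞) and

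$$P\{y-W\ge z\mid W\le y\}=\Phi(y-z)/\Phi(y)$$

is nondecreasing in y. Hence, once G′ is positive, it stays positive and is nondecreasing. ∎

Fix s. For right-continuous g of locally bounded variation and $y\ge s$, put

$$J_g(y)=\int_{[0,y-s]}[g(y-z)-g(s)]\,U(dz)=\int_{(s,y]}U(y-v)\,dg(v). \tag{3.2}$$

The two expressions agree by Fubini's theorem.

**Condition (T$_a$).** *For some $A\ge0$ the function $G=h_a+Ab$ is nonincreasing on (−∞, s], and $J_G$ attains its minimum over [s, ∞) at S.*

When Δ > 0 the first requirement follows from the second, since a turning point m < s would give $J_G(S)>0=J_G(s)$.

The next lemma is a verification argument of a familiar kind (compare [22]).

**LEMMA 2.** *Let G be as in (T$_a$), and put $\rho=G(s)$ and $K=-J_G(S)\ge0$. Then $\pi^*[G]+K\nu(\pi^*)=\rho$. Moreover, for every policy and every T,*

$$E\int_{[0,T)}G(Y_t)\,dt+K\,EN_T\ \ge\ \rho T-K. \tag{3.3}$$

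PROOF. The first statement follows from (2.2).

Let r be the largest point at which $G\le\rho$. By Lemma 1, the function $k=(\rho-G)^+$ equals ρ − G on [s, r] and vanishes elsewhere. Put

$$\Gamma(y)=E\int_0^\infty k(y-X_t)\,dt .$$

Then Γ = 0 to the left of s, and $\Gamma=-J_G\le K$ on [s, r]. For y > r, the strong Markov property at the first time that $y-X_t\le r$ again gives $\Gamma(y)\le K$.

Consequently, given the past, the expected integral of $k(Y_t)$ from one order to the next is at most K. The same holds before the first order. Hence $E\int_{[0,T)}k(Y_t)\,dt\le K(1+EN_T)$, and (3.3) follows from $G\ge\rho-k$. ∎

**THEOREM 1.** *Assume (I) or (II). If (T$_a$) holds for every $a\ge0$, then $\pi^*$ has the optimum property. The converse holds provided that b is continuous, b(s) > 0, Δ > 0, and*

$$U(\Delta-\varepsilon)<U(\Delta)<U(\Delta+\varepsilon)\quad\text{for all }\varepsilon>0. \tag{3.4}$$

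PROOF. *Necessity.* Fix a. Consider the policies that choose among finitely many pairs (s′, S′) by an initial lottery. Their triples $(\pi[h_a],\pi[b],\nu(\pi))$ form a convex set. No point of this set lies strictly below the triple of $\pi^*$ in all three coordinates. By separation there are $c,A,K\ge0$, not all zero, such that (s, S) minimizes

$$c\,\pi[h_a]+A\,\pi[b]+K\nu(\pi)$$

among all pairs.

Both $\pi^*[b]$ and $\nu(\pi^*)$ are positive, whereas other pairs make these two quantities arbitrarily small. Thus c > 0, and we take c = 1. Let ρ be the minimum and $G=h_a+Ab$. By (2.2),

$$K+\int_{[0,S'-s']}[G(S'-z)-\rho]\,U(dz)\ge0,$$

with equality at (s, S). If G(s) > ρ, a small increase of s′ would make the left side negative, by (3.4). If G(s) < ρ, a small decrease would do so. Hence G(s) = ρ. Taking s′ = s now gives $J_G\ge-K=J_G(S)$, which is (T$_a$).

*Sufficiency.* If π satisfies (2.3), Lemma 2 gives, for each a,

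$$\liminf_{T\to\infty}\frac1T\,E\int_{[0,T)}h_a(Y_t)\,dt\ \ge\ \rho-A\pi^*[b]-K\nu(\pi^*)=\pi^*[h_a].$$

Integrate over a and apply Fatou's lemma. ∎

## 4. PROBLEM (b)

In the next two lemmas H is any nondecreasing right-continuous function that vanishes on (−∞, 0) and is positive and log-concave on (0, ∞). We define $J_g$ by the last expression in (3.2), with H in place of U. As in [9], *U-shaped* means nonincreasing and then nondecreasing, where either part may be absent.

**LEMMA 3.** *If G is J-shaped, then $J_G$ is U-shaped on [s, ∞).*

PROOF. Let m be the larger of s and the turning point. Since $dG\le0$ on (s, m], $J_G$ is nonincreasing on [s, m].

For $v\ge m$ write the right derivative of G as $\gamma([m,v])$, with γ a positive measure. The function H is continuous on [0, ∞) and locally Lipschitz on (0, ∞). So $J_G$ is continuous on [m, ∞) and locally absolutely continuous on (m, ∞). There, almost everywhere,

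$$\frac{J_G'(y)}{H(y-m)}=\int_{[m,\infty)}\frac{H(y-w)}{H(y-m)}\,\gamma(dw)-\int_{(s,m]}\frac{H'(y-v)}{H(y-v)}\cdot\frac{H(y-v)}{H(y-m)}\,|dG|(v). \tag{4.1}$$

In the first integral $w\ge m$, so the integrand is nondecreasing in y. In the second $v\le m$, so both factors are nonnegative and nonincreasing in y. Thus $J_G'$ has the sign of a nondecreasing function. ∎

*Remark.* Lemma 3 contains the known fact (see [4]) that the convolution Φ of two log-concave distribution functions $\Phi_1,\Phi_2$ on [0, ∞) is log-concave. Translate $\Phi_2$ so that its support begins at 0. Take $H=\Phi_2$, s = 0, and

$$G'(v)=\Phi_1(v-\delta)-\theta\,\Phi_1(v),\qquad \delta>0,\quad 0<\theta<1 .$$

This is $\Phi_1$ times a nondecreasing function, so G is J-shaped. Hence $J_G'(y)=\Phi(y-\delta)-\theta\Phi(y)$ never passes from positive to negative values. As θ is arbitrary, $\Phi(y-\delta)/\Phi(y)$ is nondecreasing.

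**LEMMA 4.** *Let r > s and $y_1$ satisfy $b(r)<b(s)$ and $H(y_1-r)>H(\Delta)$. Then for each a, (T$_a$) holds for H with*

$$A\le A_1=\frac{(y_1-s)\,H(y_1-s)}{[H(y_1-r)-H(\Delta)]\,[b(s)-b(r)]}. \tag{4.2}$$

PROOF. Write $J^B=J_{h_a}+BJ_b$. Let $\mathcal A$ be the set of $B\ge0$ such that $J^B(y)<J^B(S)$ for some y > S. This set is open, and it does not contain 0 because $J_{h_a}$ is nondecreasing.

We have $y_1>S$. The numerator in (4.2) is at least $J_{h_a}(y_1)-J_{h_a}(S)$, since $0\le h_a'\le1$. The denominator is at most

$$\int_{(s,\infty)}[H(y_1-v)-H(S-v)]\,|db|(v)=J_b(S)-J_b(y_1).$$

So $\mathcal A$ contains $(A_1,\infty)$. Put $A=\inf\mathcal A$. Then $A\notin\mathcal A$, which means that $J^A(y)\ge J^A(S)$ for y > S.

Now let $B\in\mathcal A$. By Lemmas 1 and 3, $J^B(y)\ge J^B(S)$ on [s, S]. Also $h_a+Bb$ is nonincreasing on (−∞, s], since otherwise $J^B$ would be nondecreasing. Both statements persist as B ↓ A. ∎

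**THEOREM 2.** *Assume (I) or (II). If U is log-concave, every (s, S) policy with b(s) > 0 has the optimum property.*

*Conversely, let U be continuous on [0, ∞), let W = 0, and let $\ell(x)=x^-$. If every policy with s < 0 < S has the optimum property, then U is log-concave.*

PROOF. *Necessity.* Put $I(z)=\int_{-\infty}^zU(v)\,dv$. Let Δ satisfy (3.4). There are arbitrarily large such Δ, because U is continuous and unbounded. Take 0 < S < Δ and s = S − Δ. By Theorem 1 with a = 0, for some A the function

$$J_G(y)=(1+A)I(y)-A\,I(y-s)$$

is least at S. Hence $(1+A)U(S)=AU(\Delta)$. Dividing $J_G(S+w)-J_G(S)\ge0$ by this common value gives

$$\frac{I(S+w)-I(S)}{U(S)}\ \ge\ \frac{I(\Delta+w)-I(\Delta)}{U(\Delta)}\qquad(w\ge-\Delta). \tag{4.3}$$

If U were constant near S, then for small w > 0 the left side would equal w and the right side would exceed w. So U is strictly increasing, and (4.3) holds whenever 0 < S < Δ.

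For w > 0 put $U_w(z)=I(z+w)-I(z)$. Apply (4.3) with w and with −w. For z > w it shows that $U_w(z)/U(z)$ is nonincreasing and $U_w(z-w)/U(z)$ is nondecreasing. Therefore $U_w(z-w)/U_w(z)$ is nondecreasing. Multiplying n translates, we find that $U_w(z-nw)/U_w(z)$ is nondecreasing for z > nw. Take w = δ/n and let n → ∞. Then $U(z-\delta)/U(z)$ is nondecreasing, as required.

*Sufficiency.* Since b(∞) = 0 < b(s) and U is unbounded, Lemma 4 applies with H = U. Now use Theorem 1. ∎

Constrained control problems generally call for randomized policies [5]. Under the following hypotheses a single pair (s, S) suffices.

**COROLLARY.** *Assume (I) or (II), with U log-concave and b continuous. Let π be any policy with $0<\nu(\pi)<\infty$ and $0<\pi[b]<\sup b$. Then there is an (s, S) policy that orders no more often, has the same shortage, and satisfies $\pi^*[h]\le\pi[h]$ for every carrying function h.*

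PROOF. If $\nu(\pi)U(0)<1$, choose Δ with $U(\Delta)=1/\nu(\pi)$. Otherwise take Δ = 0. For this Δ, $\pi^*[b]$ is continuous in S, with limits sup b and 0. So S can be chosen with $\pi^*[b]=\pi[b]$, and then b(s) > 0.

If Δ > 0, apply Theorem 2. If Δ = 0, take G from (T$_a$). Then $K=-J_G(s)=0$, so the sufficiency proof of Theorem 1 applies with no restriction on ν(π). ∎

## 5. PROBLEM (c)

**Condition (C).** *Under periodic review, F is concave on [0, ∞). Under continuous review, the Lévy measure has a nonincreasing density (possibly zero) on (0, ∞).*

The gamma and inverse Gaussian processes satisfy (C), as does Brownian motion with drift.

For 0 < α < 1 let ζ be an independent random time with $P\{\zeta\ge t\}=\alpha^t$. Put

$$M=\sup_{t\le\zeta}X_t,\qquad H_\alpha(z)=P\{M\le z\}=1-E\alpha^{T_z}.$$

By monotone convergence,

$$H_\alpha(z)/(1-\alpha)\to U(z)\qquad(\alpha\to1). \tag{5.1}$$

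The next lemma is related to the log-concavity of scale functions of Lévy processes (compare [12]). We give a direct proof.

**LEMMA 5.** *Under (C), whether or not X is monotone, $H_\alpha$ and U are log-concave.*

PROOF. First let X be an integer-valued random walk with $p_k=P\{D=k\}$ nonincreasing for $k\ge1$. For $k\ge1$ put $f_k=E[\alpha^{T_0};X_{T_0}=k]$. Then

$$f_k=\sum_{j\ge0}\sum_{n\ge0}\alpha^{n+1}P\{T_0>n,\ X_n=-j\}\,p_{k+j},$$

so $f_k$ is nonincreasing. Write $H(n)=P\{M\le n\}$. Restarting at $T_0$ gives

$$H(n)=H(0)+\sum_{k\ge1}f_kH(n-k)\qquad(n\ge0).$$

Subtracting consecutive equations, we obtain

$$\frac{H(n+1)}{H(n)}=1+f_1-\sum_{k\ge1}(f_k-f_{k+1})\frac{H(n-k)}{H(n)}. \tag{5.2}$$

Suppose that $H(1)/H(0)\ge\cdots\ge H(n)/H(n-1)$. Then $H(n-k)/H(n)\ge H(n-1-k)/H(n-1)$ for all $k\ge1$. By (5.2), $H(n+1)/H(n)\le H(n)/H(n-1)$. By induction the sequence H(n) is log-concave.

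For a general random walk satisfying (C), round each step up to a multiple of $\delta=2^{-i}$. The preceding case applies to the rounded walk, and M changes by at most δζ. The three-point inequality passes to the limit as i → ∞.

For a compound Poisson process, the number of jumps before ζ is geometric and independent of their sizes. So this case reduces to that of a random walk.

Finally, compound Poisson processes satisfying (C) are closed under independent sums, and their limits in law include every Lévy process satisfying (C). Indeed, drifts and Brownian motions are limits of small, frequent, uniformly distributed jumps. The jump part is obtained by capping the positive Lévy density at n, discarding jumps in (−1/n, 0), and adding the compensating drift. Convergence in law at time 1 implies convergence of Lévy processes in Skorokhod space ([14], Chapter 15), and hence convergence in law of M.

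The assertion about U follows from (5.1). ∎

By *the model of* [9] we mean periodic review with no lead time and with lost sales. Carrying cost is charged on the starting stock y, and shortage is measured by 1 − F(y). Given a policy in this model, let a backlogging system order at the same times and up to the same levels. The starting stock is then $Y_t^+$, and (s, S) policies with s > 0 correspond to each other. So this model is the case W = 0, $\ell(x)=1-F(x^+)$.

**THEOREM 3.** *In the model of [9], all policies with 0 < s ≤ S and F(s) < 1 have the optimum property if and only if F is concave on [0, ∞).*

*More generally, let X be nondecreasing and satisfy (C). Let W be distributed as $X_L$ for any $L\ge0$, and let ℓ have the form in (I) or (II). Then every (s, S) policy with b(s) > 0 has the optimum property.*

PROOF. *Necessity.* Suppose F is not concave. By right-continuity there are $0<y_1<y<y_2$ and 0 < θ < 1 with

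$$\theta y_1+(1-\theta)y_2=y,\qquad \theta F(y_1)+(1-\theta)F(y_2)>F(y).$$

In particular F(y) < 1. Increase θ slightly, preserving the inequality. Use $(y_1,y_1)$ with probability θ and $(y_2,y_2)$ otherwise. This policy orders as often as (y, y), has fewer stockouts, and holds less stock on average.

*Sufficiency.* By Lemma 5 and Theorem 2, it remains only to show that $X_L$ has a log-concave distribution function. Under periodic review F is log-concave, and the Remark after Lemma 3 applies. Under continuous review $X_\zeta=M$ has a log-concave distribution function. So has the sum of n independent copies of $X_\zeta$. With Eζ = L/n, this sum converges in law to $X_L$. ∎

*Remark.* The policy need not be adapted to F. One and the same pair has the property for every concave F with F(s) < 1, even against a competitor who knows F. Also, (C) does not imply that U is concave: for demand uniform on [0, 1], $U(z)=e^z$ on that interval.

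## 6. PROBLEM (d)

A bell-shaped density violates (C). The optimum property nevertheless holds for long order cycles if stock is counted after the demand.

**THEOREM 4.** *Under periodic review let D have a log-concave density f, positive on (0, ∞). Let W be distributed as $X_n$ with $n\ge1$, and let ℓ(x) be either $x^-$ or the indicator of x < 0. There is a number $\Delta_0$, depending only on f and n, such that every (s, S) policy with $s\ge0$ and $S-s\ge\Delta_0$ has the optimum property.*

PROOF. Log-concave densities are bounded and unimodal, and they decay exponentially. Their convolutions, distribution functions and tails are log-concave. In particular (I) or (II) holds, and it suffices to verify (T$_a$). The positive constants $C,c,\kappa,d_0,d_1$ below depend on neither s nor a.

Let φ be the density of W. Write $U(dz)=\delta_0(dz)+u(z)\,dz$, and put

$$k(v)=-b'(s+v)/b(s)\qquad(v>0).$$

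This is a probability density. By (3.2),

$$J_{h_a}(s+d)=\int_0^dQ,\qquad J_b(s+d)=-b(s)\int_0^dR,$$

where, with x = s − a + d,

$$Q(d)=\Phi(x)+\int_0^d\Phi(x-z)u(z)\,dz,\qquad R=k+k*u .$$

We first estimate R. We use the following renewal theorem ([19]; [3], Section VII.2). If F has a density and an exponential moment, and g is bounded, measurable and exponentially decaying on [0, ∞), then $\int_{[0,z]}g(z-v)\,U(dv)$ converges exponentially fast to $\mu^{-1}\int g$. Taking g = f, and extending u and f by zero, we get

$$|u(z)-1/\mu|\le Ce^{-\kappa z}\quad\text{for all real }z. \tag{6.1}$$

We may decrease κ as needed.

The measure df has total mass zero, its positive part has compact support, and |df| has an exponential moment. From $u=f+f*u$ and (6.1),

$$du=df+\Big[\int\big(u(z-v)-1/\mu\big)\,df(v)\Big]dz\ \le\ (df)^++Ce^{-\kappa z}\,dz. \tag{6.2}$$

On (0, ∞) the function −b′ equals φ or 1 − Φ, so it and b are log-concave there. Hence

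$$\int_v^\infty k=\frac{b(s+v)}{b(s)}\le\frac{b(v)}{b(0)}\le Ce^{-2\kappa v}.$$

Moreover k is nonincreasing beyond a point that does not depend on s, so $k(v)\le Ce^{-2\kappa v}$ for large v. By (6.1), R(d) → 1/μ uniformly in s. Convolving (6.2) with k, we find $d_0$ such that

$$R(d')-R(d)\le C\int_d^{d'}e^{-\kappa z}\,dz\qquad(d_0\le d\le d'). \tag{6.3}$$

Enlarge $d_0$ so that also $u\ge1/(2\mu)$ on $[d_0,\infty)$.

Next we estimate Q. It is nondecreasing and locally absolutely continuous, and it vanishes when $x\le0$. For x > 0 and almost every $d\ge d_0$,

$$Q'(d)=\varphi(x)+\Phi(x-d)u(d)+\int_0^d\varphi(x-z)u(z)\,dz\ \ge\ \varphi(x)+\frac{\Phi(x-d_0)}{2\mu}.$$

The right side is at least a positive constant times Φ(x). For $x\le d_0+1$ this holds because φ/Φ is positive and nonincreasing. For larger x it holds because Φ(1) > 0. Since $Q(d)\le\Phi(x)U(d)\le Cd\,\Phi(x)$, we obtain $Q'(d)\ge cQ(d)/d$.

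Thus $d^{-c}Q(d)$ is nondecreasing for $d\ge d_0$. By (6.3) and the convergence of R, we can choose $d_1\ge d_0$ with two properties on $[d_1,\infty)$: the function $d^{-c}R(d)$ is positive and nonincreasing, and any two values of R have ratio at least 1/2. Then Q/R is nondecreasing on that interval.

Let $\Delta\ge\Delta_0=3^{1+1/c}d_1$, so that $Q(\Delta)\ge3Q(3d_1)$. Choose A with $Ab(s)R(\Delta)=Q(\Delta)$, and put $G=h_a+Ab$. The derivative of $J_G(s+d)$ is

$$Q(d)-Q(\Delta)R(d)/R(\Delta).$$

It is nonpositive on $[d_1,\Delta]$ and nonnegative beyond Δ. For $d<d_1$,

$$J_G(S)-J_G(s+d)\ \le\ J_G(s+3d_1)-J_G(s+d)\ \le\ 3d_1Q(3d_1)-d_1Q(\Delta)\ \le\ 0 .$$

So S minimizes $J_G$, and Theorem 1 applies. ∎

*Remark.* Some restriction on Δ is needed. Let D = W = 1, and count stockouts. The triples (orders, stockouts, mean stock) for three policies are:

| (s, S) | Orders | Stockouts | Mean stock |
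|---|---|---|---|
| (0.1, 1.6) | 1/2 | 1/2 | 0.3 |
| (0.1, 1.2) | 1/2 | 1/2 | 0.1 |
| (1.1, 3.2) | 1/3 | 0 | 1.2 |

A lottery between the last two, with weights 0.9 and 0.1, beats the first strictly in all three respects. By continuity the same happens for gamma demand with mean 1 and small variance.

## 7. PROBLEM (e)

We now allow X to decrease. With ζ and M as in Section 5, the normalized discounted mean of $g(Y_t)$ is $Eg(Y_\zeta)$. The discounted number of orders is $\nu_\alpha(\pi)=E\sum_n\alpha^{\tau_n}$.

Put $Z=M-X_\zeta$. By the Wiener–Hopf factorization ([10], Chapter XVIII; [11]), Z is independent of M and is distributed as $-\inf_{t\le\zeta}X_t$. We take W independent of Z.

**THEOREM 5.** *Let X satisfy (C), and let (I) or (II) hold with W − Z in place of W. Let s < S and b(s) > 0. Suppose that π and $\pi^*$ start from the same arbitrary stock, and that*

$$\nu_\alpha(\pi)\le\nu_\alpha(\pi^*),\qquad E_\pi b(Y_\zeta)\le E_{\pi^*}b(Y_\zeta).$$

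*Then $E_\pi h(Y_\zeta)\ge E_{\pi^*}h(Y_\zeta)$ for every carrying function h.*

*If the hypothesis on W − Z holds for all α near 1, then $\pi^*$ also has the long-run optimum property, its averages being taken over a cycle that starts at S.*

Condition (I) places no restriction on W − Z. For nondecreasing X we have Z = 0. For Brownian demand with a fixed lead time, Z is exponential and W is normal or zero, so W − Z has a log-concave distribution function.

The proof represents the value function through the maximum M, a device from optimal stopping and impulse control [7], [8].

PROOF. Fix a, and write $\tilde g(y)=Eg(y+Z)$. Then $\tilde h_a$ and $\tilde b$ are the functions $h_a$ and b formed with W − Z.

The variable $Z_1=-\inf_tX_t$ is finite and stochastically larger than Z. Also $P\{Z_1<\varepsilon\}>0$ for each ε > 0. Otherwise the strong Markov property would force X to fall by ε/2 again and again, contrary to $X_t\to\infty$. Therefore

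$$\tilde b(s)\ge\beta:=Eb(s+Z_1)>0 .$$

Fix r > s with $b(r)\le\beta/2$. Then $\tilde b(s)-\tilde b(r)\ge\beta/2$.

Since $H_\alpha<1$ and $H_\alpha(\infty)=1$, Lemmas 3, 4 and 5 apply to $\tilde h_a$ and $\tilde b$ with $H=H_\alpha$. They yield $A\ge0$ such that, with $G=h_a+Ab$, the function $\tilde G$ is nonincreasing on (−∞, s], and

$$V(y)=E\,\tilde G\big(\max(y-M,s)\big)=\tilde G(s)+\int_{(s,y]}H_\alpha(y-v)\,d\tilde G(v)$$

is U-shaped with its minimum at S. It is constant on (−∞, s]. With K = V(s) − V(S), it follows that

$$V(y)\le K+V(y')\qquad(y\le y'), \tag{7.1}$$

with equality when $y\le s$ and y′ = S.

Let ψ equal $\tilde G-\tilde G(s)$ on (−∞, s) and 0 elsewhere. It is nonnegative and nonincreasing. By the independence of M and Z, we have V = g − w, where

$$g(y)=EG(y-X_\zeta),\qquad w(y)=E\psi(y-M).$$

Both are finite, because G grows at most linearly. For a stopping time τ, the strong Markov property and the lack of memory of ζ give

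$$g(y)=E[G(y-X_\zeta);\,\zeta<\tau]+E[\alpha^\tau g(y-X_\tau)].$$

On $\{\tau\le\zeta\}$ we have $M\ge\sup_{\tau\le t\le\zeta}X_t$. Hence $w(y)\ge E[\alpha^\tau w(y-X_\tau)]$, and so

$$V(y)\le E[G(y-X_\zeta);\,\zeta<\tau]+E[\alpha^\tau V(y-X_\tau)]. \tag{7.2}$$

Equality holds for $\tau=T_{y-s}$. Indeed, for this τ the two maxima agree on $\{\tau\le\zeta\}$, and ψ(y − M) = 0 on the complement.

Let $Y_n^-$ be the position just before the nth order. Applying (7.2) conditionally between orders, and (7.1) at orders, we get

$$V(x)\le E[G(Y_\zeta);\,\zeta<\tau_n]+K\sum_{i<n}E\alpha^{\tau_i}+E[\alpha^{\tau_n}V(Y_n^-)], \tag{7.3}$$

with equality for $\pi^*$.

We may assume $EY_\zeta^+<\infty$, since otherwise $Eh_a(Y_\zeta)=\infty$. Now $0\le V(y)\le C(1+y^+)$. Because orders are positive,

$$E[\alpha^{\tau_n}(Y_n^-)^+]\le E[Y_\zeta^+;\,\tau_n\le\zeta]+P\{\tau_n\le\zeta\}\,E|X_\zeta|\to0 .$$

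Thus the last term of (7.3) vanishes in the limit, and

$$E_\pi G(Y_\zeta)+K\nu_\alpha(\pi)\ \ge\ V(x)=E_{\pi^*}G(Y_\zeta)+K\nu_\alpha(\pi^*). \tag{7.4}$$

This proves the first assertion for each $h_a$, and hence for every h.

For the second assertion, fix $y_1$ with $U(y_1-r)>U(\Delta)$. By (4.2) and (5.1), A stays bounded as α → 1. So does K/(1 − α), since $K\le A\,b(s)H_\alpha(\Delta)$.

For nonnegative terms, the upper limit of discounted means is at most the upper limit of time averages. Under $\pi^*$, the renewal-reward theorem shows that $(1-\alpha)\nu_\alpha$ and $Eb(Y_\zeta)$ converge to their cycle averages. It also shows that the lower limit of $Eh_a(Y_\zeta)$ is at least its cycle average. Hence (2.3) and (7.4) give

$$\liminf_{\alpha\to1}E_\pi h_a(Y_\zeta)\ge\pi^*[h_a].$$

Fatou's lemma extends this to every h, and then $\pi[h]\ge\pi^*[h]$. ∎

## 8. GEOMETRIC FORMULATION

Return to nondecreasing demand. Fix s and a, and draw the curve

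$$y\mapsto\big(-J_b(y),\ J_{h_a}(y)\big)\qquad(y\ge s).$$

Both coordinates are nondecreasing. For S > s, Condition (T$_a$) says that the curve has a line of support from below, of finite nonnegative slope, at the point y = S. The slope of this line is the shortage penalty A. Its intercept on the vertical axis is −K, where K is the ordering cost.

These two costs vary with a, but the policy does not. This is why a single policy is best for all carrying functions together. The proof of Theorem 2 shows that, when U is log-concave and b(s) > 0, every point of every such curve has a line of support.

## 9. THE DISCRETE CASE

Let demands, orders, stocks, s and S be integers. Let $p_n$ be the probability that a period's demand equals n or, for compound Poisson demand under continuous review, that a customer asks for n units. Convexity and log-concavity now refer to sequences.

**THEOREM 6.** *Let X be nondecreasing and integer-valued, with $p_1\ge p_2\ge\cdots$. Let W be distributed as $X_L$, and let ℓ have the form in (I) or (II). Then every (s, S) policy with b(s) > 0 has the optimum property.*

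*In the model of [9], the condition $p_1\ge p_2\ge\cdots$ is also necessary in order that all policies with 1 ≤ s ≤ S and F(s) < 1 have the property.*

PROOF. *Necessity.* If $p_{y+1}>p_y$ for some $y\ge1$, use the lottery of Theorem 3 with $y_1=y-1$ and $y_2=y+1$. It orders no more often than (y, y), has fewer stockouts, and holds less stock.

*Sufficiency.* Only integral a are needed. Replace derivatives by the differences $\nabla g(y)=g(y)-g(y-1)$. Where Φ(y − 1) = 0 we have $\nabla G(y)\le0$. Elsewhere (3.1) becomes

$$\frac{\nabla G(y)}{\Phi(y-1)}=-j\,\frac{\nabla\Phi(y)}{\Phi(y-1)}+E[\nabla\chi(y-W)\mid W\le y-1],$$

which is again nondecreasing. This gives Lemma 1.

For v > m write $\nabla G(v)=\sum_{m<w\le v}\gamma_w$ with $\gamma_w\ge0$. For y > m, (4.1) becomes

$$\frac{\nabla J_G(y)}{H(y-m-1)}=\sum_{w>m}\frac{H(y-w)}{H(y-m-1)}\,\gamma_w-\sum_{s<v\le m}\frac{\nabla H(y-v)}{H(y-v-1)}\cdot\frac{H(y-v-1)}{H(y-m-1)}\,|\nabla G(v)| .$$

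Each factor has the same monotonicity as before. This gives Lemma 3 and the Remark following it.

Lemmas 2 and 4 and the sufficiency part of Theorem 1 need no change. The first step of Lemma 5 shows that $H_\alpha$ and U are log-concave sequences. The sufficiency proof of Theorem 3 now applies. ∎

Under continuous review, Theorem 6 covers Poisson demand and compound Poisson demand with geometric or logarithmic batches. Under periodic review, it covers Poisson demand with mean at most 2.
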